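\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\title{Optimally Ordered Products of Random Matrices and the Makespan of Fork-Join Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\maketitle

\begin{abstract}
We study the (max,+) product of $k$ random matrices describing an acyclic
fork-join network when the factors, that is, the customers, are put in the best
order. Service times are i.i.d., bounded, of variance $\sigma^{2}>0$, and known
in advance. For a tandem of $m\to\infty$ nodes, which is the random permutation
flow shop, the gap between the optimal makespan and the largest load has three
regimes. For $m\ll k\ll m^{2}/\log m$ it is asymptotic to $2\sigma\sqrt{km}$,
as it is without reordering. From $k=m^{2}/\log m$ up to a small multiple of
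$m^{3}/\log^{2}m$ it stays of order $m^{3/2}/\sqrt{\log m}$. Beyond a large
multiple of $m^{3}/\log^{2}m$, and as long as $\log k=o(m)$, it is asymptotic
to $\kappa m$, with $\kappa$ given by a variational formula. The plateau and
the collapse are also proved for networks whose depth is at least a power of
their size, and in which disjoint paths of length comparable to the depth cover
a fixed fraction of the nodes.
\\

\textit{Key-Words:} (max,+)-algebra, product of random matrices, acyclic
fork-join networks, permutation flow shop, last passage percolation
\end{abstract}

\section{Introduction}
We examine $(\max,+)$ products of random matrices associated with acyclic
fork-join queueing networks, in the case when the order of the factors can be
chosen. Each factor represents a customer, and the norm of the product is the
makespan, the time needed to serve them all. Krivulin \cite{Kr01} placed such a
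product between two algebraic bounds. For a long product, neither bound depends
on the order of the factors. In a tandem network, the leading term of the upper
bound is attained by a bad order. The lower bound is the largest load of a
node. Our problem is to evaluate the gap $\Gamma$ between this lower bound and
the makespan of the best order.

We take the service times to be i.i.d.\ and bounded, with largest possible
value $1$ and variance $\sigma^{2}>0$. For $k$ customers in a tandem of
$m\to\infty$ nodes, we prove that, in probability,
$$
\begin{array}{ll}
\Gamma\sim 2\sigma\sqrt{km},
 & \mbox{if } m\ll k\ll m^{2}/\log m, \\[3pt]
\Gamma\asymp m^{3/2}/\sqrt{\log m},
 & \mbox{if } m^{2}/\log m\leq k\leq c_{*}m^{3}/\log^{2}m, \\[3pt]
\Gamma\sim\kappa m,
 & \mbox{if } k\geq C_{*}m^{3}/\log^{2}m \mbox{ and } \log k=o(m).
\end{array}
$$
Here $c_{*},C_{*}$ are constants, and $\kappa=\sup_{s}(g(s)-s)$, where $g$ is
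the shape function of last passage percolation. In the first regime, no order
gives an asymptotically smaller gap than the order of arrival. In the second,
the gap stops growing. It then falls by a factor of order $\sqrt{m/\log m}$
while $k$ changes by a constant factor. Theorem~\ref{T-NET} establishes the
plateau and the collapse for a class of deep fork-join networks, and
Theorem~\ref{T-TAN} contains the above result.

The lower bounds come from the initial part of the schedule. Its $t$ customers
can be chosen in at most $k^{t}$ ways, whereas a given choice is unusually fast
with probability at most $e^{-cm^{2}}$. Thus a number of customers of order
$m^{2}/\log k$ incur their usual delay in every order. For the upper bounds, we
distribute customers among lists that follow stationary random walks confined
to a small cube. The collapse occurs when the spread of the loads, of order
$\sqrt{k\log m}$, exceeds the initial delay. Only a few nodes then matter, and
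they can be supplied with extra work at both ends of the schedule.

For the order of arrival, the asymptotics are well understood
\cite{GW91,Ba01,Ma04}, and they have been applied to flow shops in
\cite{SKK16}. For the best order, Sevast'janov \cite{Se95} obtained
$\Gamma=O(m^{2})$ for all inputs by rearranging vectors. Results on vector
balancing \cite{Ba12,ALS21} improve this to $O(m^{3/2}\log(mk))$ or better. A
bound by the worst-case Steinitz constant of the cube cannot go below the order
$m^{3/2}$, since that constant is at least of order $\sqrt{m}$. For random
inputs with $k\to\infty$ first, a bound $1.5(m-1)+o(1)$, in units of the
largest service time, is given in \cite{OR05} for a class of distributions.
Taillard's conjecture \cite{Ta93}, as stated in \cite{AST25}, concerns the same
limit. We know of no earlier determination of the order of $\Gamma$ in the
above regimes.

Several ideas are borrowed. The use of disjoint strips to get probabilities
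$e^{-cm^{2}}$ is standard in percolation \cite{Ke86,DZ99}, and numerical lower
bounds from the two ends of a schedule appear in \cite{AST25}. Balancing
vectors by a stationary walk is the idea of \cite{LSS22}, and reducing
discrepancy by rejecting samples is that of \cite{DFGR19}. Our averaging of
likelihood ratios is a form of soft covering \cite{Cu13}. Finally, starting
with customers whose service times increase along the network, and ending with
the opposite kind, follows Johnson's rule \cite{Jo54}.

\section{Queueing Model and Reordered Products}\label{S-MOD}
Take an acyclic directed graph with $n$ nodes, whose longest path has $m$
nodes. We write $u\preceq v$ if $v$ can be reached from $u$ or equals $u$. Let
$d_{v}$ be the largest number of nodes on a path ending at $v$. Then
$1\leq d_{v}\leq m$, and $u\prec v$ implies $d_{u}+1\leq d_{v}$.

Every node is a single server with an unlimited buffer. There are $k$
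customers, all present at time zero. Customer $j$ needs time $\tau_{vj}$ at
node $v$, and can start there after it has been served at all predecessors of
$v$. All nodes take the customers in one common order.

Let $\oplus=\max$, $\otimes=+$, and $\varepsilon=-\infty$. Denote by $G$ the
matrix with entries $0$ at the arcs of the graph and $\varepsilon$ elsewhere,
and put ${\cal T}_{j}={\rm diag}(\tau_{1j},\ldots,\tau_{nj})$. By
\cite{Kr01}, customer $j$ acts on the vector of departure times through the
matrix
$$
A(j)=\bigoplus_{q=0}^{m-1}({\cal T}_{j}\otimes G^{T})^{q}\otimes{\cal T}_{j}.
$$
A \emph{list} is a sequence $\pi=(\pi(1),\ldots,\pi(t))$ of distinct
customers, and an \emph{order} is a list of all $k$ customers. We write
$$
A_{\pi}=A(\pi(t))\otimes\cdots\otimes A(\pi(1)),
\qquad
D(\pi)=\|A_{\pi}\|,
$$
where $\|\cdot\|$ is the largest entry. The number $D(\pi)$ is the makespan.

Throughout, the $\tau_{vj}$ are i.i.d.\ nonnegative random variables with a
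fixed bounded law, of mean $\mu$ and variance $\sigma^{2}>0$. The time unit is
such that the largest point of the support is $1$. We put
$y_{vj}=\tau_{vj}-\mu$, denote the law of $y_{vj}$ by $P$, and identify
customer $j$ with the vector $\bm{y}_{j}=(y_{vj})_{v}$. The load and the centred
load of node $v$ are
$$
L_{v}(\pi)=\sum_{s=1}^{t}\tau_{v\pi(s)},
\qquad
S_{v}(\pi)=L_{v}(\pi)-\mu t.
$$
We omit the argument when all customers are counted. Our object is the gap
$$
\Gamma=\min_{\pi}D(\pi)-L,
\qquad
L=\max_{v}L_{v},
$$
with the minimum taken over all orders.

A \emph{chain} is a sequence of distinct pairs $(v,s)$, nondecreasing in both
coordinates. Its weight is the sum of the corresponding $\tau_{v\pi(s)}$.
Expanding the product shows that, for $i\preceq j$, the entry
$(A_{\pi}^{T})_{ij}$ is the largest weight of a chain whose nodes satisfy
$i\preceq v\preceq j$. The other entries equal $\varepsilon$. Hence every order
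satisfies
\begin{equation}\label{E-B}
A_{\pi}^{T}\geq B=\bigoplus_{0\leq r+s<m}
G^{r}\otimes({\cal T}_{1}\otimes\cdots\otimes{\cal T}_{k})\otimes G^{s},
\qquad
B_{ij}=\max_{i\preceq v\preceq j}L_{v}.
\end{equation}
At the other extreme, sort the customers of a tandem by the node at which
their service is longest. Then some chain has weight
$\sum_{j}\max_{v}\tau_{vj}$, the leading term of the upper bound in
\cite{Kr01}.

For a set $U$ of nodes, let $D_{U}(\pi)$ be the largest weight of a chain with
nodes in $U$. Cutting a chain in two gives, for concatenated lists, the
following form of the subadditivity found in \cite{Kr01}:
\begin{equation}\label{E-SUB}
D_{U}(\pi\pi')\leq D_{U}(\pi)+D_{U}(\pi').
\end{equation}

A \emph{route} on $\pi$ is a sequence of nodes
$\gamma_{1}\preceq\cdots\preceq\gamma_{t}$. Its \emph{gain} is
$\sum_{s}y_{\gamma_{s}\pi(s)}$. Given a nonempty chain, keep one pair in each
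occupied position $s$, which removes fewer than $m$ pairs, and fill the empty
positions by repeating adjacent nodes. We get a route $\gamma$ that uses only
nodes of the chain, and
\begin{equation}\label{E-ROUTE}
\mbox{weight of the chain}\leq\mu t+m+\mbox{gain of }\gamma.
\end{equation}

We fix $\delta\in(0,1]$ and consider any sequence of networks and numbers $k$
with
$$
n\to\infty,\qquad m\geq n^{\delta}.
$$
``With high probability'' (w.h.p.) means with probability tending to $1$ along
this sequence. Positive constants $c,C$ depend only on $P$ and $\delta$, and
$n$ is assumed to be large enough.

A network is called \emph{$\delta$-covered} if it has at least $\delta n/m$
disjoint paths with at least $\delta m$ nodes each. A tandem, where $n=m$, is
$1$-covered. Other examples, for a suitable $\delta$, are parallel lines of
equal length, series of fork-join stages of equal width, and rectangular grids.

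Finally, we recall some results on tandems. Let $D_{r,b}$ be the makespan of
$b$ customers in their order of arrival in a tandem of $r$ nodes, and let
$e(r,b)=\E[D_{r,b}]$. By superadditivity and
\cite[Proposition~2.1, Theorems~2.3 and~2.4]{Ma04}, the limit
$g(s)=\lim_{r\to\infty}e(r,\lfloor sr\rfloor)/r$ exists and is continuous for
$s>0$, with $\mu(1+s)\leq g(s)\leq1+s$ and
\begin{equation}\label{E-G}
e(r,b)\leq r\,g(b/r),
\qquad
g(s)=\left\{\begin{array}{ll}
\mu+(2\sigma+o(1))\sqrt{s}, & s\to0, \\
\mu s+(2\sigma+o(1))\sqrt{s}, & s\to\infty.
\end{array}\right.
\end{equation}
In particular,
$$
\kappa=\sup_{s>0}\,(g(s)-s)
$$
satisfies $\mu<\kappa\leq1$. By \cite[Lemma~3.1]{Ma04},
\begin{equation}\label{E-CONC}
\Pr\{|D_{r,b}-e(r,b)|\geq z\}\leq\exp\Big(64-\frac{z^{2}}{64(r+b)}\Big).
\end{equation}

For fixed $r$ and $b\to\infty$, the variable
$(D_{r,b}-\mu b)/(\sigma\sqrt{b})$ converges in law to the largest eigenvalue
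of an $r\times r$ GUE matrix \cite{GW91,Ba01}, whose mean $\ell_{r}$ satisfies
$\ell_{r}/\sqrt{r}\to2$. Since $D_{r,b}$ is at least the load of the first
node, the negative parts are uniformly integrable. Fatou's lemma gives
\begin{equation}\label{E-GUE}
\liminf_{b\to\infty}\frac{e(r,b)-\mu b}{\sqrt{b}}\geq\sigma\ell_{r}.
\end{equation}

\section{Concentration Properties and Lower Bounds}\label{S-LOW}
By a \emph{window} of a list we mean a sublist of consecutive customers.

\begin{lemma}\label{L-WIN}
Consider a list of at most $n^{3}$ vectors in $[-\mu,1-\mu]^{n}$, either
i.i.d.\ with mean $\bm{u}$, or a uniformly shuffled fixed family with average
$\bm{u}$. With probability at least $1-2/n$, every window $\psi$, of any length
$s$, satisfies
$$
|S_{v}(\psi)-su_{v}|\leq2\sqrt{s\log n}\quad\mbox{for all }v,
$$
and every route $\gamma$ on $\psi$ has gain at most
$s\max_{v\in\gamma}u_{v}+2\sqrt{sm\log n}$.
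\end{lemma}

\begin{proof}
Hoeffding's inequality, which also holds for sampling without replacement,
bounds the failure probability by $2n^{-8}$ for each node and window. There are
at most $n^{7}$ such pairs. A route divides $\psi$ into at most $m$ windows on
which it is constant, and the Cauchy--Schwarz inequality gives the last claim.
\end{proof}

Hoeffding's inequality also shows that, for any $k$, w.h.p.
\begin{equation}\label{E-LOAD}
\max_{v}|S_{v}|\leq2\sqrt{k\log n}.
\end{equation}
The next lemma describes the largest loads more precisely.

\begin{lemma}\label{L-TOP}
Let $k\geq m^{2}n/\log^{2}n$. Then w.h.p.\ the largest $S_{v}$ is at least
$\frac{4}{3}\sigma\sqrt{k\log n}$, it exceeds all the others by at least
$\Delta=m\sqrt{n}/\log^{2}n$, and at most $n^{1/4}$ nodes have
$S_{v}\geq\frac{5}{4}\sigma\sqrt{k\log n}$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function. By Cram\'er's theorem
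\cite[Chapter~XVI.7]{Fe71}, $\Pr\{S_{v}\geq z\sigma\sqrt{k}\}\sim1-\Phi(z)$
when $0\leq z=o(k^{1/6})$. The $S_{v}$ are independent, and the expected
numbers of nodes above the two levels are $n^{1/9+o(1)}$ and $n^{7/32+o(1)}$.
This proves the first and the last claims.

If $1-\Phi(z_{n})=1/n$, then the expected number of nodes with
$S_{v}/(\sigma\sqrt{k})\geq z_{n}+z/\sqrt{2\log n}$ tends to $e^{-z}$ for each
$z$. The rescaled top loads therefore converge to a Poisson process with a
continuous intensity. So the difference of the two largest, divided by
$\sqrt{k/\log n}$, converges in law to a positive variable. It remains to note
that $\Delta=o(\sqrt{k/\log n})$.
\end{proof}

All our lower bounds rest on the following estimate, which holds for all lists
at once.

\begin{lemma}\label{L-STRIP}
Let $U_{1},\ldots,U_{w}$ be disjoint paths with at least $r(M+N)$ nodes each,
let $t=Mb\leq k$, and let $a>0$. With probability at least
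$1-k^{t}\exp(-2a^{2}wMN)$, every list $\psi$ of $t$ customers satisfies
$$
\frac{1}{w}\sum_{i=1}^{w}D_{U_{i}}(\psi)\geq M\big(e(r,b)-a\sqrt{rb}\big).
$$
\end{lemma}

\begin{proof}
Fix $\psi$ and cut it into $M$ windows of length $b$. On each path, mark $M+N$
successive groups of $r$ nodes. Let $Y_{i}(q,s)$ be the makespan of the $s$th
window on the $q$th group of $U_{i}$. Joining chains, we have
$$
D_{U_{i}}(\psi)\geq\sum_{s=1}^{M}Y_{i}(s+l,s),\qquad l=1,\ldots,N.
$$
Sum over $i$ and $l$. The right side has mean $wMNe(r,b)$. Its terms involve
disjoint sets of service times, $wMNrb$ in all, and changing one of these times
changes the sum by at most $1$. By McDiarmid's inequality, the sum falls
$wMNa\sqrt{rb}$ below its mean with probability at most $\exp(-2a^{2}wMN)$.
There are at most $k^{t}$ lists.
\end{proof}

\begin{lemma}\label{L-LOW}
There is $c_{*}>0$ such that, for $\delta$-covered networks and
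$m\leq k\leq c_{*}m^{2}n/\log^{2}n$, w.h.p.
$$
\Gamma\geq c\min\big\{\sqrt{km},\,m\sqrt{n/\log n}\big\}.
$$
\end{lemma}

\begin{proof}
Let $X$ be the difference of the two loads in $D_{2,b}$. Then
$e(2,b)\geq\mu b+\E|X|/2$, and
$\E|X|\geq(\E X^{2})^{3/2}/(\E X^{4})^{1/2}$. Hence there is a constant $a>0$
with $e(2,b)\geq\mu b+4a\sqrt{b}$ for all $b\geq1$.

Take $w\geq\delta n/m$ disjoint paths with at least $\delta m$ nodes, and put
$$
M=\lfloor\delta m/5\rfloor,
\qquad
b=\Big\lfloor\min\Big\{\frac{k}{M},\frac{a^{2}\delta^{2}n}{18\log n}\Big\}
\Big\rfloor,
\qquad
t=Mb.
$$
Let $U_{i}$ consist of the first $4M$ nodes of the $i$th path, and $U_{i}'$ of
the next $M$. We claim that w.h.p.\ every list $\psi$ of length $t$ satisfies
$$
\frac{1}{w}\sum_{i}D_{U_{i}}(\psi)\geq\mu t+(4-\sqrt{2})aM\sqrt{b},
\qquad
\frac{1}{wM}\sum_{i}\sum_{v\in U_{i}'}S_{v}(\psi)\leq aM\sqrt{b}.
$$
Indeed, use Lemma~\ref{L-STRIP} with $r=2$ and $N=M$ for the first inequality,
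and Hoeffding's inequality for the second. The total failure probability is at
most $2k^{t}\exp(-2a^{2}wM^{2})$. Since $k\leq n^{3}$ and
$wM\geq\delta^{2}n/6$, this is at most $2\exp(-a^{2}\delta^{2}nM/6)$.

Now let $\pi$ be any order, and $\psi$ the list of its first $t$ customers. A
chain may cross $U_{i}$ during $\psi$ and then stay at a node $v\in U_{i}'$.
Thus
$$
D(\pi)\geq D_{U_{i}}(\psi)+\mu(k-t)+S_{v}-S_{v}(\psi).
$$
Averaging over $i$ and $v$, and using (\ref{E-LOAD}) for both $S_{v}$ and $L$,
we obtain
$$
\Gamma\geq aM\sqrt{b}-4\sqrt{k\log n}.
$$
The first term has the required order. The second is $o(\sqrt{km})$, and is at
most $4\sqrt{c_{*}}\,m\sqrt{n/\log n}$. It suffices to take $c_{*}$ small.
\end{proof}

For tandems, the same estimate gives exact constants.

\begin{lemma}\label{L-LOWT}
In a tandem, for each $\eta>0$, the following hold w.h.p.

(a) If $k\geq m$ and $k=o(m^{2}/\log m)$, then
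$\Gamma\geq(1-\eta)(m\,g(k/m)-\mu k)$.

(b) If $k/m\to\infty$ and $\log k=o(m)$, then $\Gamma\geq(\kappa-\eta)m$.
\end{lemma}

\begin{proof}
Fix $s>0$ and a small $\zeta>0$, and assume $\log k=o(m)$. Then w.h.p.
\begin{equation}\label{E-LIN}
D_{U}(\psi)\geq j\,(g(s)-\zeta)
\end{equation}
for every interval $U$ of $j\geq\zeta m$ nodes and every list $\psi$ of
$\lfloor sj\rfloor$ customers. To see this, apply Lemma~\ref{L-STRIP} to the
beginning of $\psi$ with
$$
w=1,\qquad b=\lfloor sr\rfloor,\qquad
M=\lfloor(1-a)j/r\rfloor,\qquad N=\lfloor aj/r\rfloor,
$$
where $a$ is a small constant and $r$ a large one. The failure probability,
summed over $U$, is at most $m^{2}k^{sm}e^{-c'm^{2}}$ with $c'>0$ fixed.

(a) By (\ref{E-LOAD}), $L-\mu k=o(\sqrt{km})$ w.h.p. Passing to subsequences,
we may assume that $k/m$ has a limit in $[1,\infty]$. If it is finite, apply
(\ref{E-LIN}) with $j=m$ and $s$ slightly below the limit. If it is infinite,
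use Lemma~\ref{L-STRIP} with the above $M$ and $N$ for $j=m$, and with
$b=\lfloor k/M\rfloor\to\infty$. The failure probability tends to zero because
$k\log k=o(m^{2})$. By (\ref{E-GUE}), every order then has
$$
D(\pi)\geq\mu k-m+\sqrt{(1-a)km}\,\big(\sigma\ell_{r}/\sqrt{r}-a-o(1)\big).
$$
Taking $a$ small and $r$ large, we get the claim from (\ref{E-G}).

(b) Choose $s$ with $g(s)-s\geq\kappa-\zeta$. Let $i$ be a node with $L_{i}=L$,
and let $U$ and $U'$ be the sets of nodes before and after it. For any order,
form a chain that crosses $U$ with the first $\lfloor s|U|\rfloor$ customers,
crosses $U'$ with the last $\lfloor s|U'|\rfloor$, and stays at $i$ otherwise.
A set with fewer than $\zeta m$ nodes is skipped. Each customer spent outside
$i$ removes at most $1$ from $L$. By (\ref{E-LIN}),
$$
\Gamma\geq(m-1-2\zeta m)(\kappa-2\zeta),
$$
and $\zeta$ is arbitrarily small.
\end{proof}

\section{Stationary Walks and Balanced Lists}\label{S-WALK}
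We first show that a small change of the step law confines a random walk to an
interval.

\begin{lemma}\label{L-STAT}
Let $\nu\geq2$ be an integer, $h\geq2/\sigma^{2}$, and $|u|\leq1/h$. There are
a probability density $f$ and a function $\lambda(z,y)>0$ with the following
properties.

(a) $\int\lambda(z,y)P(dy)=1$ for all $z$. If $u=0$, then also
$\int\lambda(z,y)f(z)\,dz=1$ for all $y$.

(b) If $(Z,Y)$ has the law $\lambda(z,y)f(z)\,dz\,P(dy)$, then both $Z$ and
$Z+Y-u$ have density $f$, and $\Pr\{|Z|>h+1\}\leq12h^{-12}$.

(c) $\iint\lambda(z,y)^{\nu}f(z)\,dz\,P(dy)\leq1+K/h^{2}$, where $K$ depends
only on $\nu$ and $P$.
\end{lemma}

\begin{proof}
Let $Y$ have the law $(1+uy/\sigma^{2})P(dy)$, so that $\E Y=u$. The centred
law of $Y-u$ is a mixture of the unit mass at $0$ and of centred laws on
two-point sets $\{-a,b\}$ with $a+b\leq1$. For such a two-point law, take $V$
uniform on $[0,a+b)$, and let $Y-u$ equal $b$ if $V<a$ and $-a$ otherwise. Then
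$V+Y-u$ is again uniform on $[0,a+b)$. For the unit mass, take $V=0$. Mixing,
we obtain a pair $(V,Y)$ with $V\in[0,1]$, such that $V+Y-u$ has the law
of~$V$.

Put $\chi(z)=1/(1+(h-|z|)_{+})$. Let $X$ be independent of $(V,Y)$, with a
density $\rho$ proportional to $\chi(z)^{-11}\exp(-(|z|-h)_{+})$. The
normalizing integral is at least $h^{12}/6$. Hence
$$
\Pr\{|X|>h\}\leq12h^{-12},
\qquad
\E[\chi(X)^{2}]\leq C/h^{2}.
$$
Set $Z=X+V$. Its density is $f(z)=\E[\rho(z-V)]$, and its conditional density
is $f(z|y)=\E[\rho(z-V)\mid Y=y]$. Properties (a) and (b) hold with
$$
\lambda(z,y)=(1+uy/\sigma^{2})\,f(z|y)/f(z).
$$

We have $|(\log\rho)'|\leq11\chi$, and $\chi(z')\leq2\chi(z)$ when
$|z'-z|\leq1$. Thus $|\log\rho(z-V)-\log\rho(z)|\leq22\chi(z)$, and
$$
|\log\lambda(z,y)|\leq44\chi(z)+2/(\sigma^{2}h).
$$
In particular, $\lambda$ is bounded by a constant, and Taylor's formula gives
$$
\lambda^{\nu}\leq1+\nu(\lambda-1)+C_{\nu}\big(\chi(z)^{2}+h^{-2}\big).
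$$
The linear term integrates to zero by (a), and $\chi(Z)\leq2\chi(X)$. This
proves~(c).
\end{proof}

From now on we fix $\nu=\lceil50/\delta\rceil$, take the corresponding $K$, and
put
$$
h=\sqrt{Kn/\log n}.
$$
A list is called \emph{$\bm{u}$-balanced} if $|S_{v}(\psi)-su_{v}|\leq4h$ for
every node $v$ and every window $\psi$, where $s$ is the length of $\psi$.

\begin{lemma}\label{L-SEL}
Consider a fixed set of $N\leq n^{3}$ customers.

(a) W.h.p.\ all but at most $Nm^{-1/3}$ of them can be arranged in $m$ disjoint
$\bm{0}$-balanced lists.

(b) Let $\bm{u}$ be a nonrandom vector with $\max_{v}|u_{v}|\leq n^{-1/2}$, and
let $Nm^{-1/10}\to\infty$. Then w.h.p.\ at least $Nm^{-1/10}/2$ of them can be
arranged in a $\bm{u}$-balanced list.
\end{lemma}

\begin{proof}
In case (a), put $\bm{u}=\bm{0}$, $q=m$, and $\beta=1/(1+m^{-2/5})$. In case
(b), put $q=1$ and $\beta=m^{-1/10}$. Apply Lemma~\ref{L-STAT} to each $u_{v}$,
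obtaining $f_{v}$ and $\lambda_{v}$. Let $Q$ be the law with density
$\prod_{v}f_{v}(z_{v})$, and let
$\Lambda(\bm{z},\bm{y})=\prod_{v}\lambda_{v}(z_{v},y_{v})$. For independent
$\bm{z}\sim Q$ and $\bm{y}\sim P^{n}$, we have
\begin{equation}\label{E-MOM}
\E[\Lambda^{\nu}]\leq(1+K/h^{2})^{n}\leq n.
\end{equation}

Start with $q$ empty lists, and give them independent states
$\bm{z}^{1},\ldots,\bm{z}^{q}$ with law $Q$. Examine the customers one at a
time. For a customer $\bm{y}$, compute
$$
\bar\Lambda=\frac{1}{q}\sum_{l=1}^{q}\Lambda(\bm{z}^{l},\bm{y}).
$$
If $\beta\bar\Lambda>1$, reject the customer. Otherwise, append it to list $l$
with probability $\beta\Lambda(\bm{z}^{l},\bm{y})/q$, for each $l$, and reject
it with the remaining probability. When list $l$ receives $\bm{y}$, replace its
state by $\bm{z}^{l}+\bm{y}-\bm{u}$.

We compare this procedure with an ideal one. At each step, the ideal procedure
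records a rejection with probability $1-\beta$. Otherwise, it chooses $l$
uniformly, draws $\bm{y}$ from $\Lambda(\bm{z}^{l},\bm{y})P^{n}(d\bm{y})$, and
updates list $l$ as above. By Lemma~\ref{L-STAT}(b), its states have the joint
law $Q^{q}$ at every step. The probability that some coordinate of some state
ever exceeds $h+1$ in absolute value is at most $12(N+1)qn\,h^{-12}=o(1)$.
The sum of $\bm{y}-\bm{u}$ over a window is a difference of two states, so
w.h.p.\ all ideal lists are $\bm{u}$-balanced. The number of accepted customers
is binomial with parameters $N$ and $\beta$. It is w.h.p.\ as large as claimed,
by Markov's inequality for the rejections in (a), and by Chebyshev's inequality
in (b).

Given the states, the two procedures assign the same density to each accepted
outcome $(l,\bm{y})$ with $\beta\bar\Lambda\leq1$. The actual procedure turns
the other accepted outcomes into rejections. Hence the two can be coupled so
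that they produce the same lists except with probability at most $N\theta$,
where
$$
\theta=\E\big[\beta\bar\Lambda;\ \beta\bar\Lambda>1\big]
$$
is computed under $Q^{q}\times P^{n}$.

In case (b), (\ref{E-MOM}) gives
$\theta\leq\beta^{\nu}\E[\Lambda^{\nu}]\leq nm^{-\nu/10}$. In case (a), given
$\bm{y}$, the variable $\bar\Lambda$ is an average of $m$ i.i.d.\ variables with
mean $1$. The Marcinkiewicz--Zygmund inequality and (\ref{E-MOM}) give
$\E|\bar\Lambda-1|^{\nu}\leq Cnm^{-\nu/2}$. On the event
$\bar\Lambda-1>m^{-2/5}$, we have
$\bar\Lambda\leq2(m^{2/5}|\bar\Lambda-1|)^{\nu}$, so
$\theta\leq Cnm^{-\nu/10}$. In both cases $m^{-\nu/10}\leq n^{-5}$, and
$N\theta\to0$.
\end{proof}

\section{Construction of Orders and Upper Bounds}\label{S-UP}
When there are few customers, it is enough to concatenate balanced lists.

\begin{lemma}\label{L-SHORT}
Let $k\leq nm^{5/4}$. W.h.p.\ there is an order on which every route $\gamma$
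has gain at most $\max_{v\in\gamma}S_{v}+13hm$.
\end{lemma}

\begin{proof}
Concatenate the $m$ lists of Lemma~\ref{L-SEL}(a). Append the remaining
customers, at most $nm^{11/12}$ in number, as a uniformly shuffled list $\psi$.
A route cuts the $m$ lists into at most $2m$ windows on which it is constant,
so it gains at most $8hm$ on them. We also have $S_{v}(\psi)\leq S_{v}+4hm$ for
all $v$. By Lemma~\ref{L-WIN}, the gain on $\psi$ is w.h.p.\ at most
$$
\max_{v\in\gamma}S_{v}+4hm+2\sqrt{nm^{23/12}\log n}.
$$
The last term is $o(hm)$, because $m\geq n^{\delta}$.
\end{proof}

For larger $k$, we need a deterministic fact. Any family of at most $k$ vectors
in $[-1,1]^{n}$ with zero sum can be ordered so that all partial sums have
maximum norm at most
\begin{equation}\label{E-W}
W=\min\{n,\,C\sqrt{n}\log(nk)\}.
\end{equation}
The bound $n$ is the theorem of \cite{GS80}. By \cite{ALS21}, any sequence of
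such vectors admits signs for which the signed partial sums have norm at most
$W'=C\sqrt{n}\log(nk)$. The second bound follows by Chobanyan's argument
\cite{Ch94}. Take an order minimizing the largest norm $X$ of a partial sum,
and sign it. List the vectors with sign $+$, and then those with sign $-$ in
reverse. The new partial sums have norm at most $(X+W')/2$, so $X\leq W'$.

The bound $W$ is much larger than $h$. However, a short initial list can build
up enough work in the buffers to absorb errors of size $W$.

\begin{lemma}\label{L-RAMP}
Let $k>nm^{5/4}$. W.h.p.\ every set of customers that includes the first
$\lfloor k/2\rfloor$ can be arranged in a list $\pi$ with the following
property. Every route $\gamma$ on $\pi$, with first node $v$ and last node
$v'$, has gain at most
$$
\max_{w\in\gamma}S_{w}(\pi)+8h(d_{v'}-d_{v}).
$$
\end{lemma}

\begin{proof}
Put
$$
u_{v}=\frac{d_{v}}{m\sqrt{n}},
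\qquad
R=\lceil2Wm\sqrt{n}\,\rceil,
\qquad
N=\lceil2Rm^{1/10}\rceil.
$$
The first bound in (\ref{E-W}) gives $N\leq n^{3}$. The second gives
$N\leq Cnm^{11/10}\log(nk)=o(k)$. Apply Lemma~\ref{L-SEL}(b) to two disjoint
sets of $N$ customers among the first $\lfloor k/2\rfloor$. W.h.p.\ we obtain a
$\bm{u}$-balanced list and a $(-\bm{u})$-balanced list, each of length $R$.

Given a set of $t$ customers as in the statement, put the first of these lists
at the beginning and the second at the end. Subtract from the remaining vectors
their average, and use (\ref{E-W}) to order them in the middle.

Let $H(s)=\min\{s,R,t-s\}$. Let $\varphi(s)$ equal $0$ for $s\leq R$, equal $1$
for $s\geq t-R$, and be linear in between. The centred load of the first $s$
customers at node $v$ has the form
$$
\varphi(s)S_{v}(\pi)+H(s)u_{v}+\theta_{v}(s),
$$
where $\theta_{v}(0)=\theta_{v}(t)=0$. We have $|\theta_{v}(s)|\leq4h+W$ for
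$R<s<t-R$, and $|\theta_{v}(s)|\leq4h$ otherwise.

Suppose a route visits $v_{1}\prec\cdots\prec v_{q}$, and is at $v_{l}$ for
$s_{l-1}<s\leq s_{l}$. Its gain equals
\begin{multline*}
\sum_{l=1}^{q}\big(\varphi(s_{l})-\varphi(s_{l-1})\big)S_{v_{l}}(\pi)
\\
+\sum_{l=1}^{q-1}\Big[H(s_{l})(u_{v_{l}}-u_{v_{l+1}})
+\theta_{v_{l}}(s_{l})-\theta_{v_{l+1}}(s_{l})\Big].
\end{multline*}
The first sum is a convex combination. In each bracket the first term is
nonpositive, and for $R<s_{l}<t-R$ it is at most $-R/(m\sqrt{n})\leq-2W$. Thus
each bracket is at most $8h$. Finally, $q-1\leq d_{v_{q}}-d_{v_{1}}$.
\end{proof}

We now remove the error $8hm$ when the loads are widely spread.

\begin{lemma}\label{L-COL}
There is $C_{*}$ such that, for $k\geq C_{*}m^{2}n/\log^{2}n$, w.h.p.\
$\Gamma\leq Cm\log n$. In a tandem, for such $k$ and each $\eta>0$, w.h.p.\
$\Gamma\leq(\kappa+\eta)m$.
\end{lemma}

\begin{proof}
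Fix $0<\zeta<(1-\mu)/3$, and put
$$
r=\lceil mn^{3/4}\rceil,
\qquad
\xi=mn^{2/5},
\qquad
r_{0}=\lceil mn^{3/7}\rceil.
$$
With $\Delta$ as in Lemma~\ref{L-TOP}, we have
\begin{equation}\label{E-SCALE}
m\log n\ll\sqrt{rm\log n}\ll\xi\ll r_{0}\ll\Delta\ll hm,
\qquad
r_{0}\ll r\ll k.
\end{equation}
All the assertions below hold w.h.p.

\emph{Choice of the lists.} Reserve the last $12r$ customers, and divide them
into four pools of size $3r$. Apply Lemma~\ref{L-TOP} to the centred loads
$S_{v}'$ of the other customers. Let $i$ be the node with the largest load, and
$J\ni i$ the set of nodes above the lower level in that lemma. Then
$|J|\leq n^{1/4}$ and, if $C_{*}$ is large enough,
\begin{equation}\label{E-SLACK}
S_{v}'\leq S_{i}'-\Delta\quad(v\neq i),
\qquad
S_{v}'\leq S_{i}'-9hm\quad(v\notin J).
\end{equation}
The pools are independent of $i$ and $J$.

Define $u_{v}=8hd_{v}/r$ and $u_{v}'=8h(m-d_{v})/r$ for $v\in J$, and
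$u_{v}=u_{v}'=0$ otherwise. Accept each customer $\bm{y}$ of the first pool
with probability
$$
\frac{1}{2}\Big(1+\sigma^{-2}\sum_{v}u_{v}y_{v}\Big).
$$
This lies in $[0,1]$, because $\sum_{v}u_{v}\leq8h/\sqrt{n}\to0$. The overall
acceptance probability is $1/2$, and the accepted vectors are i.i.d.\ with mean
$\bm{u}$. Let $\alpha$ list the first $r$ of them. In the same way, obtain from
the second pool a list $\alpha'$ of length $r$ with mean $\bm{u}'$.

From each of the last two pools, take the first $r_{0}$ customers whose service
time at $i$ is at least $1-\zeta$. Call these lists $\omega$ and $\omega'$.
Their service times at the other nodes remain i.i.d.\ with the original law.

Arrange all customers outside these four lists in a list $\pi_{0}$ by
Lemma~\ref{L-RAMP}, and set
$$
\pi_{1}=\alpha\,\pi_{0}\,\alpha',
\qquad
\pi=\omega\,\pi_{1}\,\omega'.
$$

\emph{The list $\pi_{1}$.} Apply Lemma~\ref{L-WIN} to the reserved customers
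and to $\alpha$ and $\alpha'$. It gives
$$
S_{v}(\pi_{1})=S_{v}'+O(r_{0}),
\qquad
S_{v}(\pi_{0})=S_{v}(\pi_{1})-8hm\,\mathbf{1}_{\{v\in J\}}+O(\xi).
$$
Together with (\ref{E-SCALE}) and (\ref{E-SLACK}), this yields
\begin{equation}\label{E-CORE}
S_{w}(\pi_{0})+8hm\leq
\left\{\begin{array}{ll}
S_{i}(\pi_{1})+O(\xi), & \mbox{if } w=i, \\
S_{i}(\pi_{1})-\Delta/2, & \mbox{if } w\neq i.
\end{array}\right.
\end{equation}

Take a route $\gamma$ on $\pi_{1}$, and let $v$ and $v'$ be its first and last
nodes on $\pi_{0}$. By Lemma~\ref{L-WIN}, it gains at most $8hd_{v}+\xi$ on
$\alpha$, and at most $8h(m-d_{v'})+\xi$ on $\alpha'$. When we add the bound of
Lemma~\ref{L-RAMP}, the depths cancel. The total gain is at most
$$
\max_{w\in\gamma}S_{w}(\pi_{0})+8hm+2\xi.
$$
Now (\ref{E-ROUTE}) and (\ref{E-CORE}) give
\begin{equation}\label{E-PI1}
D(\pi_{1})\leq L_{i}(\pi_{1})+O(\xi).
\end{equation}
They also show that a chain on $\pi$ that avoids node $i$ has weight at most
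$L_{i}(\pi_{1})-\Delta/2+O(r_{0})\leq L$.

\emph{Chains through $i$.} Let $U=\{v:v\prec i\}$ and $U'=\{v:v\succ i\}$. Put
$$
F(\psi)=D_{U}(\psi)-L_{i}(\psi),
\qquad
F'(\psi)=D_{U'}(\psi)-L_{i}(\psi).
$$
Split a chain at its first and last visits to $i$. Its weight is then seen to
be at most
\begin{equation}\label{E-SPLIT}
L+2+\max_{\psi}F(\psi)+\max_{\psi'}F'(\psi'),
\end{equation}
where $\psi$ ranges over the prefixes and $\psi'$ over the suffixes of $\pi$,
including the empty ones.

By (\ref{E-SUB}), the function $F$ is subadditive under concatenation. For a
prefix $\psi$ of $\pi_{1}$, we have $D(\pi_{1})\geq F(\psi)+L_{i}(\pi_{1})$, so
$F(\psi)\leq C\xi$ by (\ref{E-PI1}). For a window $\psi$ of length $t$ in
$\omega$ or $\omega'$, Lemma~\ref{L-WIN} and (\ref{E-ROUTE}) give
\begin{equation}\label{E-FEED}
F(\psi)\leq m+2\sqrt{tm\log n}-(1-\zeta-\mu)t
\leq Cm\log n-(1-\mu)t/3.
\end{equation}
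Hence every prefix $\psi$ of $\pi$ that contains $\omega$ has
$F(\psi)\leq C\xi-(1-\mu)r_{0}/3<0$. Only prefixes of $\omega$ therefore matter
in (\ref{E-SPLIT}). In the same way, only suffixes of $\omega'$ matter for
$F'$. By (\ref{E-FEED}) and its analogue for $F'$, we get
$\Gamma\leq Cm\log n$.

\emph{Tandems.} By (\ref{E-CONC}), for $U\neq\emptyset$, w.h.p.\ every prefix
$\psi$ of $\omega$, of any length $t$, satisfies
$D_{U}(\psi)\leq e(|U|,t)+\zeta(m+t)$. Then (\ref{E-G}) gives
$$
F(\psi)\leq\kappa_{\zeta}|U|+\zeta m,
\qquad
\kappa_{\zeta}=\sup_{s>0}\big(g(s)-(1-2\zeta)s\big).
$$
This is also true for empty $U$, and the same bound holds for $F'$ with $U'$.
Thus $\Gamma\leq(\kappa_{\zeta}+2\zeta)m+2$. Since $g(s)/s\to\mu<1$, the
supremum can be restricted to a bounded range of $s$ independent of $\zeta$.
Hence $\kappa_{\zeta}\to\kappa$ as $\zeta\to0$. The choice of $C_{*}$ did not
depend on $\zeta$, and the proof is complete.
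\end{proof}

\section{Evaluation of the Optimal Makespan}\label{S-MAIN}
In both theorems, the service times are i.i.d.\ and nonnegative, with a fixed
law that has mean $\mu$, variance $\sigma^{2}>0$, and largest support point $1$.

\begin{theorem}\label{T-NET}
Fix $\delta\in(0,1]$. There are positive constants $c,C,c_{*},C_{*}$, depending
only on $\delta$ and the service law, such that the following hold w.h.p.\ for
acyclic fork-join networks with $n\to\infty$ nodes and depth $m\geq n^{\delta}$.

(a) For any $k$, there is an order $\pi$ with
$$
B\leq A_{\pi}^{T}\leq\big(Cm\sqrt{n/\log n}\,\big)\otimes B,
$$
where $B$ is the matrix in (\ref{E-B}). In particular,
$\Gamma\leq Cm\sqrt{n/\log n}$.

(b) If the networks are $\delta$-covered and
$mn/\log n\leq k\leq c_{*}m^{2}n/\log^{2}n$, then
$$
cm\sqrt{n/\log n}\leq\Gamma\leq Cm\sqrt{n/\log n}.
$$

(c) If $k\geq C_{*}m^{2}n/\log^{2}n$, then $\Gamma\leq Cm\log n$.
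\end{theorem}

\begin{proof}
Lemma~\ref{L-SHORT} or Lemma~\ref{L-RAMP} provides an order on which every
route $\gamma$ has gain at most $\max_{v\in\gamma}S_{v}+13hm$. By
(\ref{E-ROUTE}), we have $(A_{\pi}^{T})_{ij}\leq B_{ij}+13hm+m$ whenever
$i\preceq j$. With (\ref{E-B}), this proves (a). Part (b) follows from (a) and
Lemma~\ref{L-LOW}, and part (c) is contained in Lemma~\ref{L-COL}.
\end{proof}

For tandems, we obtain the result announced in the Introduction.

\begin{theorem}\label{T-TAN}
Consider a tandem of $m\to\infty$ nodes. There are positive constants
$c,C,c_{*},C_{*}$, depending only on the service law, with the following
properties.

(a) If $k\geq m$ and $k=o(m^{2}/\log m)$, then
$$
\frac{\Gamma}{m\,g(k/m)-\mu k}\to1\quad\mbox{in probability}.
$$
The same holds with $\Gamma$ replaced by the gap $D_{m,k}-L$ of the order of
arrival. If also $k/m\to\infty$, then $\Gamma/\sqrt{km}\to2\sigma$ in
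probability.

(b) If $m\leq k\leq c_{*}m^{3}/\log^{2}m$, then w.h.p.
$$
c\leq\frac{\Gamma}{\min\{\sqrt{km},\,m^{3/2}/\sqrt{\log m}\}}\leq C.
$$

(c) If $k\geq C_{*}m^{3}/\log^{2}m$ and $\log k=o(m)$, then
$$
\frac{\Gamma}{m}\to\kappa=\sup_{s>0}\,(g(s)-s)\quad\mbox{in probability}.
$$
\end{theorem}

\begin{proof}
For $k\geq m$, it follows from (\ref{E-G}), (\ref{E-CONC}), and
(\ref{E-LOAD}) that w.h.p.
$$
\Gamma\leq D_{m,k}-L\leq m\,g(k/m)-\mu k+o(\sqrt{km}).
$$
By the properties of $g$ in Section~\ref{S-MOD}, the quantity
$m\,g(k/m)-\mu k$ lies between two positive multiples of $\sqrt{km}$, and is
asymptotic to $2\sigma\sqrt{km}$ when $k/m\to\infty$. Part (a) now follows from
Lemma~\ref{L-LOWT}(a). Part (b) follows from the last display,
Theorem~\ref{T-NET}(a), and Lemma~\ref{L-LOW}, all with $n=m$ and $\delta=1$.
Part (c) combines Lemmas~\ref{L-LOWT}(b) and~\ref{L-COL}.
\end{proof}

We note two consequences for flow shops. First, part (b) shows that any
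guarantee of the form $\min_{\pi}D(\pi)\leq L+a(m)\max_{v,j}\tau_{vj}$, valid
for all inputs as in \cite{Se95}, requires
$a(m)\geq cm^{3/2}/\sqrt{\log m}$ for large $m$.

Second, consider the lower bound of Taillard \cite{Ta93}. It adds to each
$L_{v}$ the least time a customer needs before $v$ and the least time a
customer needs after $v$. It then takes the maximum of these sums and of the
total service times of the customers. When $k/m\to\infty$, comparison with the
first customer shows that this bound is w.h.p.\ at most $L+(\mu+o(1))m$. Since
$\kappa>\mu$, Lemma~\ref{L-LOWT}(b) shows that w.h.p.\ it falls short of the
optimum by at least $(\kappa-\mu-o(1))m$ whenever $m\to\infty$,
$k/m\to\infty$, and $\log k=o(m)$. This does not contradict the conjecture that
the bound is attained w.h.p.\ for fixed $m$ as $k\to\infty$.

We have not determined the constant on the plateau in
Theorem~\ref{T-TAN}(b), or the order of $\Gamma$ for $k$ between
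$c_{*}m^{3}/\log^{2}m$ and $C_{*}m^{3}/\log^{2}m$.

\begin{thebibliography}{99}

\bibitem{AST25}
J.~A. Alejandro-Soto, C.~Segura, and J.~A. Trejo-Sanchez, ``Bounds for the
permutation flowshop scheduling problem: new framework and theoretical
insights,'' arXiv:2509.23512.

\bibitem{ALS21}
R.~Alweiss, Y.~P. Liu, and M.~Sawhney, ``Discrepancy minimization via a
self-balancing walk,'' in {\em Proc. 53rd ACM STOC}, 2021, pp.~14--20.

\bibitem{Ba12}
W.~Banaszczyk, ``On series of signed vectors and their rearrangements,''
{\em Random Structures Algorithms} {\bf 40} (2012) 301--316.

\bibitem{Ba01}
Yu.~Baryshnikov, ``GUEs and queues,'' {\em Probab. Theory Related Fields}
{\bf 119} (2001) 256--274.

\bibitem{Ch94}
S.~Chobanyan, ``Convergence a.s. of rearranged random series in Banach space
and associated inequalities,'' in {\em Probability in Banach Spaces 9},
Birkh\"auser, 1994, pp.~3--29.

\bibitem{Cu13}
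P.~Cuff, ``Distributed channel synthesis,'' {\em IEEE Trans. Inform. Theory}
{\bf 59} (2013) 7071--7096.

\bibitem{DZ99}
J.-D. Deuschel and O.~Zeitouni, ``On increasing subsequences of i.i.d.
samples,'' {\em Combin. Probab. Comput.} {\bf 8} (1999) 247--263.

\bibitem{DFGR19}
R.~Dwivedi, O.~N. Feldheim, O.~Gurel-Gurevich, and A.~Ramdas, ``The power of
online thinning in reducing discrepancy,'' {\em Probab. Theory Related Fields}
{\bf 174} (2019) 103--131.

\bibitem{Fe71}
W.~Feller, {\em An Introduction to Probability Theory and Its Applications},
vol.~II, 2nd ed., Wiley, 1971.

\bibitem{GW91}
P.~W. Glynn and W.~Whitt, ``Departures from many queues in series,''
{\em Ann. Appl. Probab.} {\bf 1} (1991) 546--572.

\bibitem{GS80}
V.~S. Grinberg and S.~V. Sevast'yanov, ``Value of the Steinitz constant,''
{\em Funct. Anal. Appl.} {\bf 14} (1980) 125--126.

\bibitem{Jo54}
S.~M. Johnson, ``Optimal two- and three-stage production schedules with setup
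times included,'' {\em Naval Res. Logist. Quart.} {\bf 1} (1954) 61--68.

\bibitem{Ke86}
H.~Kesten, ``Aspects of first passage percolation,'' in {\em Lecture Notes in
Math.} {\bf 1180}, Springer, 1986, pp.~125--264.

\bibitem{Kr01}
N.~K. Krivulin, ``Products of random matrices and queueing system performance
evaluation,'' in {\em Proc. 4th St.~Petersburg Workshop on Simulation}, 2001,
pp.~304--309.

\bibitem{LSS22}
Y.~P. Liu, A.~Sah, and M.~Sawhney, ``A Gaussian fixed point random walk,'' in
{\em Proc. 13th ITCS}, 2022.

\bibitem{Ma04}
J.~B. Martin, ``Limiting shape for directed percolation models,''
{\em Ann. Probab.} {\bf 32} (2004) 2908--2937.

\bibitem{OR05}
{\em Operations Research Proceedings 2005}, Springer, 2006, chapter on the
stochastic flow shop, doi:10.1007/3-540-32539-5\_109.

\bibitem{Se95}
S.~Sevast'janov, ``Vector summation in Banach space and polynomial algorithms
for flow shops and open shops,'' {\em Math. Oper. Res.} {\bf 20} (1995)
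90--103.

\bibitem{SKK16}
T.~Shinzato, K.~Kobayashi, and I.~Kaku, ``Universality of makespan in flowshop
scheduling problem,'' arXiv:1607.07303.

\bibitem{Ta93}
E.~Taillard, ``Benchmarks for basic scheduling problems,'' {\em European J.
Oper. Res.} {\bf 64} (1993) 278--285.

\end{thebibliography}

\end{document}
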